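\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\MHSA}{\mathrm{MHSA}}
\newcommand{\tX}{\tilde{\bm X}}
\newcommand{\tY}{\tilde{\bm Y}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{Why Can Vision Transformers Perform Convolution?\\
A Proof by Division with Remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Chen, He and Hsieh showed that one self-attention layer on $P\times P$ patches
expresses every $K\times K$ convolution using $(2\lceil (K-1)/(2P)\rceil+1)^2$ heads.
We derive their theorem from a single change of summation index. Divide a pixel offset
by $P$: the quotient names a head, and the remainder names a row of its weight matrix.
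The proof uses no lemma, and gives the weights and the softmax error in closed form.
The same formula leads to one short argument for both of their lower bounds on the number
of heads. It also shows that for the usual kernel sizes nine heads reach every prescribed
accuracy, whereas exact equality with finite weights takes ten.
\end{abstract}

\section{Introduction}

A Vision Transformer (ViT) cuts an image into patches and applies self-attention to them
\citep{vaswani2017,dosovitskiy2021}. A convolution slides a window over pixels, with no
regard for where the cuts were made. \citet{cordonnier2020} proved that attention
expresses convolution when every token is one pixel, and \citet{li2021} extended this to
patches of any size.

The proof of \citet{li2021}, which is the simplest one we know for patches, works with
whole neighborhoods. It establishes a selection lemma for a single head, determines the
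receptive field of a patch, and concatenates the heads to collect that field. Linearity
then supplies an output projection for each patch, and translation invariance shows that
one projection serves all patches. The entries of the projection are described afterwards,
through two index maps defined by cases. This suggests a question:

\begin{center}
\emph{Can the attention layer be read directly off the sum that defines the convolution?}
\end{center}

We show that it can. Our contributions are as follows.
\begin{itemize}
\item We prove the representation theorem of \citet[Theorem~1]{li2021} by reindexing one
sum and evaluating one softmax. The number of heads is unchanged, and the assumption on the
head size is slightly weaker. We keep their choice of one head per patch offset; it is the
argument that becomes simpler.
\item We replace their two lower-bound proofs by one dimension count, which also covers
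attention scores that depend on the input.
\item We show that one additional head removes the softmax error entirely, and that in
general this head is needed.
\end{itemize}

\section{Preliminaries}

This section fixes the two layers and the sense in which one expresses the other. Features
are row vectors, $\|\cdot\|$ is the largest absolute value of an entry, and $\ind_A$ is $1$
if $A$ holds and $0$ otherwise.

\subsection{Convolutional Neural Networks}

\paragraph{Convolutional layer.}
An image $\bm X\in\R^{H\times W\times C}$ has a feature $\bm X_p\in\R^C$ at each pixel $p$,
with coordinates counted from $0$. A $K\times K$ kernel consists of matrices
$\bm W^C_u\in\R^{C\times D_{out}}$, with $u$ in a $K\times K$ square
$\Delta\subseteq\{-\lfloor K/2\rfloor,\dots,\lfloor K/2\rfloor\}^2$. Put $\bm W^C_u=\bm 0$
for all other $u\in\Z^2$. The output image is
\begin{equation}\label{eq:conv}
  \bm Y_p=\sum_{u\in\Delta}\bm X_{p+u}\bm W^C_u .
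\end{equation}
Indices outside the image are read periodically. This has no effect on windows inside the
image, and other paddings reduce to it (see Section~\ref{sec:upper}).

\subsection{Vision Transformers}

\paragraph{Patch input.}
Let $P$ divide $H$ and $W$. The $N=HW/P^2$ patches are indexed by
$G=\{0,\dots,H/P-1\}\times\{0,\dots,W/P-1\}$, and the positions within a patch by
$T=\{0,\dots,P-1\}^2$. Token $q$ is the flattened patch
$\tX_q=(\bm X_{Pq+s})_{s\in T}\in\R^d$, where $d=P^2C$. We define $\tY_q$ from $\bm Y$ in
the same way. Patch indices are periodic too, and $\equiv$ denotes congruence modulo
$(H/P,W/P)$.\footnote{As in the proof of \citet{li2021}, the flattened patches are fed to
the layer directly. If they are first multiplied by an embedding matrix of rank $P^2C$,
multiply each value matrix below on the left by a right inverse of that matrix.}

\paragraph{Multi-head self-attention (MHSA) layer.}
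A layer with $N_H$ heads of size $d_H$ and output dimension $d_O$ computes
\begin{equation}\label{eq:mhsa}
  \MHSA(\tX)=\sum_{h}\mathrm{softmax}\!\left(
  \frac{\tX\bm W^Q_h(\tX\bm W^K_h)^\top}{\sqrt d}+\bm B^h\right)\tX\bm U_h,
  \qquad \bm U_h=\bm W^V_h\bm W^O_h .
\end{equation}
Here $\bm W^Q_h,\bm W^K_h,\bm W^V_h\in\R^{d\times d_H}$ and
$\bm W^O_h\in\R^{d_H\times d_O}$, and the softmax acts on rows. Thus $\bm U_h$ may be any
matrix of rank at most $d_H$. When $d_O>P^2D_{out}$, only the first $P^2D_{out}$ output
coordinates are read, so we discard the remaining columns throughout.

\paragraph{Relative positional encoding.}
The bias $\bm B^h\in\R^{G\times G}$ of a head may be any matrix whose entry
$\bm B^h_{q,k}$ is a function of $q-k$.

\paragraph{Expressing a convolution.}
A layer of given size \emph{expresses} \eqref{eq:conv} if for every $\varepsilon>0$ it has
parameters such that
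\begin{equation}\label{eq:express}
  \|\MHSA(\tX)-\tY\|\le\varepsilon\|\bm X\|\qquad\text{for all }\bm X .
\end{equation}
This is what the proofs of \citet{cordonnier2020} and \citet{li2021} provide, since both
let the scale of the positional scores tend to infinity. If $\varepsilon=0$ is attained,
the layer expresses the convolution \emph{exactly}.

\section{Reading the MHSA layer off the convolution}

We first prove the representation theorem. The matrices that appear in its proof then give
the lower bounds.

\subsection{One head for each quotient is enough}\label{sec:upper}

The following is Theorem~1 of \citet{li2021}, where it is stated for $d_H\ge d$.

\begin{theorem}\label{thm:main}
Let $d_H\ge\min\{d,P^2D_{out}\}$, $d_O\ge P^2D_{out}$ and
$R=\left\lceil\frac{K-1}{2P}\right\rceil$. Every $K\times K$ convolution with $D_{out}$
output channels is expressed by an MHSA layer with patch input, relative positional
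encoding and $(2R+1)^2$ heads.
\end{theorem}

The idea is that crossing a patch boundary is a carry in base $P$.

\begin{proof}
Let $\tilde\Delta=\{-R,\dots,R\}^2$ and $t\in T$. Since $PR\ge\lfloor K/2\rfloor$, division
with remainder writes each $t+u$ with $u\in\Delta$ uniquely as $P\delta+s$ with
$\delta\in\tilde\Delta$ and $s\in T$. Substituting $u=P\delta+s-t$ in \eqref{eq:conv} gives
\begin{equation}\label{eq:block}
  \bm Y_{Pq+t}=\sum_{\delta\in\tilde\Delta}\sum_{s\in T}
  \bm X_{P(q+\delta)+s}\bm W^C_{P\delta+s-t},
  \qquad\text{that is,}\qquad
  \tY_q=\sum_{\delta\in\tilde\Delta}\tX_{q+\delta}\bm M_\delta ,
\end{equation}
where $\bm M_\delta$ is the block matrix $(\bm W^C_{P\delta+s-t})_{s,t\in T}$.
For $\lambda>0$, give each $\delta\in\tilde\Delta$ a head with
\[
  \bm W^Q_\delta=\bm W^K_\delta=\bm 0,\qquad
  \bm B^\delta_{q,k}=\log\bigl(1+\lambda\ind_{k-q\equiv\delta}\bigr),\qquad
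  \bm U_\delta=\tfrac{N+\lambda}{\lambda}\bm M_\delta .
\]
Its attention weights are $(1+\lambda\ind_{k-q\equiv\delta})/(N+\lambda)$, so
\begin{equation}\label{eq:error}
  \MHSA(\tX)_q
  =\sum_{\delta\in\tilde\Delta}\Bigl(\tX_{q+\delta}
     +\frac1\lambda\sum_{k\in G}\tX_k\Bigr)\bm M_\delta
  =\tY_q+\frac1\lambda\Bigl(\sum_{k\in G}\tX_k\Bigr)
     \Bigl(\sum_{\delta\in\tilde\Delta}\bm M_\delta\Bigr).
\end{equation}
The last term is $1/\lambda$ times a fixed linear function of $\bm X$, so
\eqref{eq:express} holds for large $\lambda$.
\end{proof}

\paragraph{Remark on what has been simplified.}
Compare this with Appendices A.1 and A.2 of \citet{li2021}. Their selection lemma
corresponds to our evaluation of the softmax, and their receptive field to the inequality
$PR\ge\lfloor K/2\rfloor$. The substitution \eqref{eq:block} replaces the four other steps:
concatenation, existence of a projection, independence of the projection from $q$, and the
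description of its entries. The matrices $\bm M_\delta$ are the blocks of their projection.
Here they come out of the sum, and their formula does not contain $q$.

\paragraph{Remark on the image boundary.}
\citet{li2021} leave the padding unspecified. Theorem~\ref{thm:main} covers every pixel
whose window lies in the image, including such pixels in boundary patches. For zero
padding, or any other padding, surround the image by $R$ rings of padding patches, apply
the theorem and crop, as \citet{cordonnier2020} do for pixels.

No construction can handle zero padding without added tokens. Take the all-ones $3\times3$
kernel and a one-channel all-ones image with $3\times3$ patches. All tokens are equal, so
\eqref{eq:mhsa} has the same output at every patch. But the zero-padded convolution equals
$4$ at the first pixel of the first patch and $9$ at the first pixel of the central patch.

\paragraph{Special cases.}
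If $P=1$ and $K$ is odd, then $2R+1=K$. If $K\le 2P+1$, then $R\le1$, and unused heads can
be set to zero. This recovers Corollaries 3 and 4 of \citet{li2021}, the first of which is
due to \citet{cordonnier2020}.

\begin{corollary}\label{cor:cases}
With pixel input and odd $K$, $K^2$ heads express every $K\times K$ convolution with
$\min\{d_H,d_O\}$ output channels. With patch input, $K\le2P+1$ and dimensions as in
Theorem~\ref{thm:main}, nine heads suffice.
\end{corollary}

\subsection{Each independent block needs a head}

The blocks $\bm M_\delta$ also limit how few heads can be used. We assume here that the
image is large enough for some patch $q$ to satisfy $q+\tilde\Delta\subseteq G$. Only the
output at this patch is used, so the padding plays no role.

\begin{theorem}\label{thm:lower}
For a nonzero kernel, let $\rho=\dim\mathrm{span}\{\bm M_\delta:\delta\in\tilde\Delta\}$.
An MHSA layer that expresses the convolution has at least $\rho$ heads. If
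$N>|\tilde\Delta|$, a layer that expresses it exactly has at least $\rho+1$ heads.
\end{theorem}

\begin{proof}
Apply \eqref{eq:express} to $\tau\bm X$, divide by $\tau$, and let $\tau\downarrow0$. The
query--key scores are $O(\tau^2)$, so the attention weights at $q$ tend to
$a_h(k)=\mathrm{softmax}(\bm B^h_{q,:})_k>0$. Letting $\bm X$ range over the standard basis,
we obtain
\begin{equation}\label{eq:span}
  \Bigl\|\sum_h a_h(k)\bm U_h-\bm M_{k-q}\Bigr\|\le\varepsilon\qquad(k\in G),
\end{equation}
where $\bm M_\delta=\bm 0$ for $\delta\notin\tilde\Delta$. Fix $\rho$ linearly independent
blocks. They remain independent under all sufficiently small perturbations. Hence for
small $\varepsilon$ the span of the $\bm U_h$ has dimension at least $\rho$, and
$N_H\ge\rho$.

If $\varepsilon=0$ and $N_H=\rho$, the $\bm U_h$ are therefore independent. But for a patch
$k\in G$ outside $q+\tilde\Delta$, \eqref{eq:span} gives $\sum_h a_h(k)\bm U_h=\bm 0$ with
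positive coefficients, a contradiction.
\end{proof}

\subsubsection{The pixel-input setting}

The next statement contains Theorem~5 of \citet{li2021}, whose bound is $\min\{K^2,d\}$.

\begin{corollary}\label{cor:pixel}
For $P=1$, some $K\times K$ convolution needs at least $\min\{K^2,dD_{out}\}$ heads.
\end{corollary}

\begin{proof}
The blocks $\bm M_\delta=\bm W^C_\delta$ with $\delta\in\Delta$ are $K^2$ freely chosen
elements of $\R^{d\times D_{out}}$.
\end{proof}

\subsubsection{The patch-input setting}

The nine-head bound below is Theorem~6 of \citet{li2021}, whose proof assumes $P\ge K$.

\begin{corollary}\label{cor:patch}
Let $P\ge2$ and $K\ge3$, and let the patch grid be at least $3\times3$. Some $K\times K$
convolution needs nine heads. If $N>9$, expressing it exactly needs ten.
\end{corollary}

\begin{proof}
Setting all other kernel entries to zero, we may take $K=3$, $C=D_{out}=1$ and the
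all-ones kernel. Then $R=1$ and $\bm M_\delta=\bm L_{\delta_1}\otimes\bm L_{\delta_2}$,
where $\bm L_j=(\ind_{|Pj+s-t|\le1})_{0\le s,t<P}$. The only nonzero entry of $\bm L_1$ is
at $(0,P-1)$, that of $\bm L_{-1}$ is at $(P-1,0)$, and $\bm L_0$ has a nonzero diagonal.
These three matrices are independent, hence so are their nine Kronecker products. Apply
Theorem~\ref{thm:lower} with $\rho=9$.
\end{proof}

\paragraph{Discussion.}
By Corollary~\ref{cor:patch}, Theorem~\ref{thm:main} would be false if it demanded exact
equality with finite parameters. The limit in our proof, and in that of \citet{li2021}, is
thus required by the stated number of heads.

\section{Exact transfer of a convolution to attention}

\citet{li2021} use their construction to initialize a ViT from a trained convolutional
model. The error in \eqref{eq:error} is the same at every patch, so one more head makes
this transfer exact.

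\begin{corollary}\label{cor:exact}
Under the assumptions of Theorem~\ref{thm:main}, $(2R+1)^2+1$ heads express every
$K\times K$ convolution exactly, with all positional biases in $\{0,\log2\}$.
\end{corollary}

\begin{proof}
Take $\lambda=1$ and add a head with zero query, key and bias matrices and with
$\bm U=-N\sum_\delta\bm M_\delta$. Its attention weights all equal $1/N$, so it cancels the
last term of \eqref{eq:error}.
\end{proof}

Suppose that $P\ge2$, that $3\le K\le2P+1$, and that the grid is at least $3\times3$ with
$N>9$. Then the least number of heads that handles all kernels is nine for arbitrary
accuracy and ten for equality.

\paragraph{Limitations.}
The results concern one attention sub-layer in real arithmetic. We have run no experiments
and make no claim about training from these weights.

\section{Related Work and Discussions}

\subsection{Expressing convolution by self-attention}

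The closest work is \citet{li2021}. The representation theorem, the assignment of heads to
patch offsets and the use of rank for lower bounds are theirs. Their proof of the
representation theorem is already short, and our saving there consists of the steps listed
after Theorem~\ref{thm:main}. Their lower-bound proofs compare coefficients with the
attention weights held fixed. The rescaling in Theorem~\ref{thm:lower} justifies such a
comparison when the weights vary with the input.

Setting queries and keys to zero, letting each head perform a shift, and merging the value
and output matrices all appear in \citet{cordonnier2020}. \citet{andreoli2019} writes both
convolution and attention as sums of terms of the form $\bm A_h\bm X\bm U_h$, with shift
matrices in the case of convolution. \citet{defeo2026} uses the output matrix to undo
softmax mixing exactly, in a general realization theorem where the number of head
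evaluations grows with the sequence length. Corollary~\ref{cor:exact} is a simple
cancellation of the same kind.

\subsection{Block filtering}

Identity \eqref{eq:block} is classical in signal processing as the block, or polyphase,
form of a filter. See \citet{vaidyanathan1988}, and \citet{azimi1986} for block processing
of images. We claim no novelty for it. Our observation is that it does nearly all the work
in the representation theorem, and that its coefficients also give the lower bounds. None
of the proofs above relies on a cited result.

\section{Conclusion}

Dividing pixel offsets by the patch size turns a convolution into a sum with one term per
attention head. This proves the theorem of \citet{li2021} with explicit weights and an
explicit error. Counting the independent terms bounds the number of heads from below, and
one uniform head cancels the error.

\begin{thebibliography}{8}

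\bibitem[Andreoli(2019)]{andreoli2019}
Jean-Marc Andreoli.
\newblock Convolution, attention and structure embedding.
\newblock arXiv:1905.01289, 2019.

\bibitem[Azimi-Sadjadi \& King(1986)]{azimi1986}
Mahmood R. Azimi-Sadjadi and Robert A. King.
\newblock Two-dimensional block processors: structures and implementations.
\newblock \emph{IEEE Transactions on Circuits and Systems}, 1986.

\bibitem[Cordonnier et~al.(2020)]{cordonnier2020}
Jean-Baptiste Cordonnier, Andreas Loukas, and Martin Jaggi.
\newblock On the relationship between self-attention and convolutional layers.
\newblock In \emph{International Conference on Learning Representations}, 2020.
arXiv:1911.03584.

\bibitem[de~Feo(2026)]{defeo2026}
Filippo de~Feo.
\newblock Approximation theory for transformers.
\newblock arXiv:2612.28866, 2026.

\bibitem[Dosovitskiy et~al.(2021)]{dosovitskiy2021}
Alexey Dosovitskiy et~al.
\newblock An image is worth 16x16 words: Transformers for image recognition at scale.
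\newblock In \emph{International Conference on Learning Representations}, 2021.

\bibitem[Li et~al.(2021)]{li2021}
Shanda Li, Xiangning Chen, Di~He, and Cho-Jui Hsieh.
\newblock Can Vision Transformers perform convolution?
\newblock arXiv:2111.01353, 2021.

\bibitem[Vaidyanathan \& Mitra(1988)]{vaidyanathan1988}
P.~P. Vaidyanathan and Sanjit~K. Mitra.
\newblock Polyphase networks, block digital filtering, LPTV systems, and alias-free QMF
banks: a unified approach based on pseudocirculants.
\newblock \emph{IEEE Transactions on Acoustics, Speech, and Signal Processing}, 1988.

\bibitem[Vaswani et~al.(2017)]{vaswani2017}
Ashish Vaswani et~al.
\newblock Attention is all you need.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2017.

\end{thebibliography}

\end{document}
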